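\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Bahadur--Kiefer law at almost every quantile\\ for associated sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For associated sequences with covariances $O(k^{-b})$, $b>3$, we prove that the Bahadur remainder obeys Kiefer's limit theorem and his exact law of the iterated logarithm at almost every quantile level. For $3/2<b\le3$ the representation still holds at almost every level, and we find the optimal exponent of its almost sure rate. Neither of the thresholds $3$ and $3/2$ can be lowered.
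\end{abstract}

\section{Introduction}

Consider a strictly stationary associated sequence $(X_i)_{i\in\mathbb Z}$ with continuous marginal distribution function $F$. Write $F_n$ for the empirical distribution function of $X_1,\dots,X_n$, and put $\xi_p=\inf\{x:F(x)\ge p\}$ and $\xi_{n,p}=\inf\{x:F_n(x)\ge p\}$ for $0<p<1$. The variables $U_i=F(X_i)$ are uniform on $[0,1]$, and $E_n$ denotes their empirical distribution function. If $F$ has derivative $f(\xi_p)$ at $\xi_p$, the Bahadur remainder is
\[
R_n(p)=f(\xi_p)(\xi_{n,p}-\xi_p)+F_n(\xi_p)-p .
\]

For independent observations, Bahadur \cite{bah} bounded $R_n(p)$ by $n^{-3/4}$ up to logarithms. Kiefer \cite{kie} found its limit distribution and its exact almost sure order $(n^{-1}\log\log n)^{3/4}$, with the constant. Mixing sequences were treated by Sen \cite{sen}, Babu and Singh \cite{bs} and Wendler \cite{wen}, and linear processes by Wu \cite{wu} and Kulik \cite{kul}.

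Less is known under association. Suppose that the covariances are $O(k^{-b})$. Following Yu \cite{yu} and Shao and Yu \cite{sy}, Louhichi \cite{lou} proved weak convergence of the empirical process for $b>4$, which gives $R_n(p)=o_P(n^{-1/2})$. Demichev found the optimal bound for covariances of indicators \cite{dem1}, and lowered Louhichi's condition to $b>(5+\sqrt{17})/4$ for stochastically monotone pairs \cite{dem2}. Normal approximation of quantile estimators is studied in \cite{cr,dou1}. The closest work to ours is that of Douge \cite{dou2}. He proved that at each level $R_n(p)$ is almost surely of order at most $n^{-3/4+1/(2b-2)}$, up to logarithms, provided that $b>(5+\sqrt{17})/2\approx4.56$. This approaches the independent rate only as $b\to\infty$.

We ask whether the independent rate is attained for finite $b$, and how small $b$ can be before the representation breaks down. Both questions have sharp answers once a Lebesgue null set of levels is discarded. Kiefer's two theorems hold for $b>3$, with constants that account for the long-run variance and for ties. The representation holds for $b>3/2$, with an optimal exponent that changes form at $b=2$. The null set cannot be removed in general. For a prescribed level, such as that of a Value-at-Risk, we obtain Kiefer's theorems when $b>4$ and the bivariate densities are bounded.

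The main tool is a tail inequality for local oscillations of $E_n$, summed over all locations (Lemma \ref{tail}). Its proof uses a recursion in the spirit of Hoffmann-J{\o}rgensen \cite{hj}, and the fact that disjoint locations use up disjoint parts of Hoeffding's integral for the covariance. We derive Kiefer's constant from a joint cluster set, as Deheuvels and Mason \cite{dm} did under independence.

Association is meant in the sense of Esary, Proschan and Walkup \cite{epw}: any two bounded, coordinatewise nondecreasing functions of finitely many of the variables have nonnegative covariance. The property is preserved by nondecreasing maps, independent unions and limits in distribution; see \cite{bsh}.

\section{Main results}

We use three assumptions. The first and the third refer to a given level $p$.
\begin{enumerate}
\item[(A.1)] $F(\xi_p+x)=p+f(\xi_p)x+O(x^2)$ as $x\to0$, with $f(\xi_p)>0$.
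\item[(A.2)] $\Cov(U_0,U_k)\le b_0k^{-b}$ for all $k\ge1$.
\item[(A.3)] $\sup_{k\ge1}P(|U_0-p|\le h,\ |U_k-p|\le h)=O(h^2)$ as $h\to0$.
\end{enumerate}
By Lemma \ref{A1}, (A.2) holds if $F$ has a bounded density and $\Cov(X_0,X_k)=O(k^{-b})$, as assumed in \cite{dou2}. Given (A.1), condition (A.3) holds if the pairs $(X_0,X_k)$ have densities near $(\xi_p,\xi_p)$ that are bounded uniformly in $k$. Put
\[
\sigma_p^2=\sum_{k\in\mathbb Z}\Cov(\ind_{\{U_0\le p\}},\ind_{\{U_k\le p\}}),\qquad
\kappa_p=1+2\sum_{k\ge1}P(U_k=U_0\mid U_0=p).
\]
Thus $\sigma_p^2\ge p(1-p)$, and $\kappa_p=1$ when there are no ties. Below, $Z_1$ and $Z_2$ are independent standard normal variables, and $c$ is a positive constant that may vary from line to line.

\begin{theorem}\label{T1}
Let (A.2) hold with $b>3$. For almost every $p$ satisfying (A.1), $\sigma_p$ and $\kappa_p$ are finite,
\begin{equation}\label{weak}
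n^{3/4}R_n(p)\xrightarrow{d}(\kappa_p\sigma_p|Z_1|)^{1/2}Z_2,
\end{equation}
and, for either sign,
\begin{equation}\label{lil}
\limsup_{n\to\infty}\ \pm\Big(\frac n{\log\log n}\Big)^{3/4}R_n(p)=2^{5/4}3^{-3/4}(\kappa_p\sigma_p)^{1/2}\quad\text{a.s.}
\end{equation}
If $b>4$, then \eqref{weak} and \eqref{lil} hold, with $\kappa_p=1$, at every $p$ satisfying (A.1) and (A.3).
\end{theorem}

For slower decay, define
\[
\rho_b=\frac{2b+1}8\quad\text{if }\tfrac32\le b\le2,\qquad\qquad \rho_b=1-\frac3{4b}\quad\text{if }2\le b\le3 .
\]
This exponent increases from $1/2$ to $3/4$.

\begin{theorem}\label{T2}
Let (A.2) hold with $3/2<b\le3$. For almost every $p$ satisfying (A.1) and every $\eps>0$,
\[
R_n(p)=O(n^{-\rho_b+\eps})\quad\text{a.s.}
\]
For these $p$ we also have $\sigma_p<\infty$ and $\sqrt n(\xi_{n,p}-\xi_p)\xrightarrow{d}N(0,\sigma_p^2/f(\xi_p)^2)$.
\end{theorem}

\begin{theorem}\label{T3}
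In each of the following cases there is a stationary associated sequence with uniform marginals that satisfies (A.2) and has the stated property.
\begin{enumerate}
\item[(i)] $3/2\le b<3$: for almost every $p\in(\frac14,\frac34)$, $\limsup_n n^{\rho_b}|R_n(p)|>0$ with positive probability.
\item[(ii)] $b=3$: \eqref{weak} fails for almost every $p\in(\frac14,\frac34)$.
\item[(iii)] $3<b<4$: the pairs $(U_0,U_k)$, $k\ge1$, have uniformly bounded densities, but \eqref{weak} and \eqref{lil} fail at $p=1/3$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (i) and (ii) show that the exponent $\rho_b$ and the conditions $b>3/2$ and $b>3$ are optimal. Part (iii) shows that Theorem \ref{T1} needs an exceptional set, and that the number $4$ in its last assertion cannot be reduced. We do not decide that assertion at $b=4$, nor \eqref{lil} at $b=3$.
\end{remark}

\begin{remark}
The exceptional set in Theorem \ref{T1} can be described through the bivariate laws: the proof works at every level satisfying (R1) and (R2) below.
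\end{remark}

\section{Proofs of main results}

For a finite set $A\subset\mathbb Z$ and a bounded function $g$, put $S_A(g)=\sum_{i\in A}(g(U_i)-Eg(U_i))$ and $S_n=S_{\{1,\dots,n\}}$. We write $S_A(I)$ when $g$ is the indicator of an interval $I=(s,t]$, and $S_A(t)$ when it is the indicator of $(-\infty,t]$. Let $J(p,h)=[p-h,p+h]$ and $D_n(t)=S_n(t)-S_n(p)$.

Let $u_n=F(\xi_{n,p})$, the $p$th quantile of $E_n$. The proofs of Theorems \ref{T1} and \ref{T2} will give $u_n-p=O(n^{-1/2+\eps})$ a.s.\ for every $\eps>0$. By (A.1), $R_n(p)$ then differs from $u_n-p+E_n(p)-p$ by $O(n^{-1+2\eps})$. We may therefore assume that $X_i=U_i$.

For $t\in[0,1]$ we have $nE_n(t)=nt+S_n(p)+D_n(t)$, and $E_n(u_n-)\le p\le E_n(u_n)$. Hence, if $J(p,h)\subset[0,1]$ and $|S_n(p)|+\sup_{J(p,h)}|D_n|<nh$, then
\begin{equation}\label{inv}
p-h<u_n\le p+h,\qquad -D_n(u_n)\le nR_n(p)\le-D_n(u_n-).
\end{equation}

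For $k\ge1$ and an interval $J$, set
\[
H_k(s,t)=\Cov(\ind_{\{U_0\le s\}},\ind_{\{U_k\le t\}})\ge0,\qquad \mu_k(J)=\iint_{J\times J}H_k .
\]
By Hoeffding's identity, $\mu_k(J)$ is the covariance of the nearest-point projections of $U_0$ and $U_k$ on the closure of $J$. These projections form an associated sequence. So Lemma \ref{A1} holds with $\mu_{|i-j|}(J)$ in place of $\Cov(U_i,U_j)$ for functions that depend only on the projections. Moreover, for any family of intervals with bounded overlap,
\begin{equation}\label{budget}
\sum_J\mu_k(J)\le c\,k^{-b}.
\end{equation}

The first two lemmas serve for both Theorem \ref{T1} and Theorem \ref{T2}. Let $J^w$ denote the closed $w$-neighbourhood of $J$.

\begin{lemma}\label{pair}
Assume (A.2) and let $k\ge1$.
\begin{enumerate}
\item[(i)] For subintervals $I,I'$ of an interval $J$ and $w>0$,
\[|\Cov(\ind_I(U_0),\ind_{I'}(U_k))|\le2w|J|+w^2+w^{-2}\mu_k(J^w).\]
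\item[(ii)] $\sup H_k\le ck^{-b/3}$ and $P(|U_0-U_k|\le4k^{-b/3})\le ck^{-b/3}$.
\item[(iii)] $\int H_k(t,t)\,dt\le ck^{-2b/3}$.
\end{enumerate}
\end{lemma}

The smoothing used for (i) is classical; see \cite{yu}. The integral in (iii) also arises in the $L^2$ theory of the empirical process \cite{ms}.

\begin{proof}
(i) Bound each indicator above and below by nonnegative $w^{-1}$-Lipschitz functions, supported in $J^w$ and within $w$ of it in $L^1$. Then apply Lemma \ref{A1}.

(ii) The first bound is (i) with $J=[0,1]$ and $w=k^{-b/3}$. Taking $w=|J|$ in (i) gives
\begin{equation}\label{box}
P(U_0\in J,\ U_k\in J)\le4|J|^2+|J|^{-2}\mu_k(J^{|J|}).
\end{equation}
For the second bound, sum this over $J=[lw,(l+2)w]$, $0\le l\le1/w$, with $w=4k^{-b/3}$, and use \eqref{budget}.

(iii) If $U'$ is uniform and independent of $U_0$, then
\[
\psi(d):=\int H_k(t,t+d)\,dt=E\max(U_0,U'-d)-E\max(U_0,U_k-d).
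\]
The first expectation has second derivative at most $1$ in $d$, and the second is convex. So $\psi(d)-d^2/2$ is concave. As $\psi(2d)\ge0$, we get $\psi(d)\ge(\psi(0)-d^2)/2$. Integration over $d^2\le\psi(0)$ gives $\Cov(U_0,U_k)=\int\psi\ge\frac23\psi(0)^{3/2}$.
\end{proof}

For a compact interval $W$, let $\varphi_W$ be the tent function that vanishes outside $W$, equals $1$ at its midpoint and is linear on each half. Define
\begin{gather*}
\Omega_n(p,h)=\max_{j\le n}\sup_{s,t\in J(p,h)}|S_j(t)-S_j(s)|,\qquad \Lambda(n,x)=n^{4-b}x^{-4}+nx^{-1-b},\\
v_n(p,h)=\sup_{W\subset J(p,2h)}\sum_{|k|<n}\Cov(\varphi_W(U_0),\varphi_W(U_k))^+ .
\end{gather*}
Note that $\Omega_n\le n$. For $x\le n$, the first term of $\Lambda$ is the larger one if $b\le3$, and the second if $b\ge3$.

\begin{lemma}\label{tail}
Assume (A.2) with $b>1$. Let $0<\eps<1$, $0<h\le1$ and $x\ge n^{1/5}$. Let $\mathcal P$ be a finite set of points at mutual distance at least $4h$, such that $nv_n(p,h)\le x^2n^{-\eps}$ for all $p\in\mathcal P$. Then, for $n\ge n_0$,
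\[
\sum_{p\in\mathcal P}P(\Omega_n(p,h)>x)\le c\,n^\eps\Lambda(n,x),
\]
where $c$ and $n_0$ depend only on $b$, $b_0$ and $\eps$.
\end{lemma}

\begin{proof}
We may assume that $x\le n$.

\emph{Reduction to tents.} Bisect $J(p,2h)$ repeatedly, $d=\lceil\log_2n\rceil+3$ times. The final intervals have length at most $h/(2n)$. For any $W$, the mean of $t\mapsto S_j(t)$ on the right half of $W$ minus its mean on the left half equals $S_j(\varphi_W)$. Also $S_j(t)+nt$ is nondecreasing for $j\le n$. So, for $t\in J(p,h)$, $S_j(t)$ is bounded above and below, up to $1$, by its means on the two final intervals adjacent to the one containing $t$. With $M_n(W)=\max_{j\le n}|S_j(\varphi_W)|$, it follows that
\[
\Omega_n(p,h)\le2+d\max_WM_n(W),
\]
where $W$ runs over the bisected intervals.

Put $y=x/(2d)$. Fix one of the $d$ generations, and let $\mathcal W$ consist of its intervals that meet $[0,1]$, for all $p\in\mathcal P$. They have disjoint interiors and a common length $w$. Write $Z(K,z)=\sum_{W\in\mathcal W}P(M_K(W)>z)$. It suffices to prove that
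\begin{equation}\label{goal}
Z(n,y)\le cn^{\eps/2}\Lambda(n,y).
\end{equation}

\emph{The recursion.} Let $m=\lceil8(b+3)/\eps\rceil$ and $\ell=\lceil n^{\eps/(4(m+b+4))}\rceil$. Let $r$ be the least integer with $\ell^r\ge n$; it is bounded in $n$. Take $K<n$ and $(4m)^{-r}y\le z\le y$, and put $u=z/(2\ell)$. For large $n$ we have $u\ge1$.

Split $\{1,\dots,\ell K\}$ into $\ell$ blocks of length $K$, and let $M^A(W)$ be the analogue of $M_K(W)$ on a block $A$. Then $M_{\ell K}(W)\le\sum_AM^A(W)$. If $M_{\ell K}(W)>z$, either one term exceeds $z/(4m)$, or at least $2m$ terms exceed $u$. Hence
\begin{equation}\label{rec}
Z(\ell K,z)\le\ell Z\Big(K,\frac z{4m}\Big)+\ell^m\max\Sigma,\qquad \Sigma=\sum_{W\in\mathcal W}P\Big(\min_{a\le m}M^{A_a}(W)>u\Big),
\end{equation}
where the maximum is over choices of $m$ distinct, pairwise nonadjacent blocks $A_1,\dots,A_m$.

If $u\ge K$, then $\Sigma=0$. Otherwise put $w'=n^{-\eps/8}u/K\in[n^{-2},1)$. We claim that
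\begin{equation}\label{sig}
\Sigma\le c\,n^{-m\eps/8}/w'+c\,(uw')^{-2}K^{2-b}.
\end{equation}

Suppose first that $w\ge w'$, and let $G_a=\min(1,M^{A_a}(W)/u)$. The hypothesis gives $Kv_n(p,h)\le y^2n^{-\eps/2}$ for large $n$. So Lemma \ref{A4} yields $EG_a\le c\,\ell\, n^{-\eps/4}\log n\le cn^{-\eps/8}$. The function $G_a$ depends only on projections on $W$, and is $2/(uw')$-Lipschitz in each argument. Removing one factor at a time by Lemma \ref{A1}, we get
\begin{equation}\label{peel}
E\prod_{a\le m}G_a\le\prod_{a\le m}EG_a+c\,(uw')^{-2}\sum_{a<a'}\sum_{i\in A_a,\,j\in A_{a'}}\mu_{|i-j|}(W).
\end{equation}
Here $|i-j|>K$, and $\mathcal W$ has at most $3/w'$ members. Summing over $W$ and using \eqref{budget} gives \eqref{sig}.

Suppose now that $w<w'$. Since $Kw<u$, the inequality $M^A(W)>u$ forces $\sum_{i\in A}\varphi_W(U_i)>u$. Group together the $W$ whose left endpoint lies in $[lw',(l+1)w')$; there are at most $3/w'$ groups. The tents of one group add up to at most the trapezoid $\psi_l$ that equals $1$ on $[lw',(l+2)w']$ and has support $[(l-1)w',(l+3)w']$. Put
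\[
G_1=\frac1u\sum_{i\in A_1}\psi_l(U_i),\qquad G_a=\min\Big(1,\frac1u\sum_{i\in A_a}\psi_l(U_i)\Big)\quad(a\ge2).
\]
The number of $W$ in the group for which the event in $\Sigma$ occurs is at most $\prod_aG_a$. Also $EG_a\le3n^{-\eps/8}\le1$. Removing $G_1$ first, we obtain \eqref{peel} with the support of $\psi_l$ in place of $W$. Summation over $l$ gives \eqref{sig} again.

The right side of \eqref{sig} is at most $cn^{-b-1}+cn^{\eps/4}u^{-4}K^{4-b}$. Since $u<K<n$, this is at most $cn^{\eps/4}(K/n)\Lambda(n,u)$. Moreover $\Lambda(n,u)\le c\ell^{b+4}\Lambda(n,y)$. Thus \eqref{rec} becomes
\[
Z(\ell K,z)\le\ell Z(K,z/(4m))+cn^{\eps/2}(K/n)\Lambda(n,y).
\]
Iterate this for $K=\ell^{r-1},\dots,\ell,1$. As $Z(1,(4m)^{-r}y)=0$ and $Z(n,y)\le Z(\ell^r,y)$, we obtain \eqref{goal}.
\end{proof}

Theorem \ref{T1} requires four more lemmas, in which $b>3$. Let
\[
\Delta_k(h)=\sup_{I,I'\subset J(p,h)}|\Cov(\ind_I(U_0),\ind_{I'}(U_k))|,
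\]
the supremum being over intervals. Call $p$ \emph{regular} if the following two conditions hold.
\begin{enumerate}
\item[(R1)] For some $c,\gamma>0$, $\sum_{k\ge K}\Delta_k(h)\le chK^{-\gamma}$ for all $K\ge1$ and $h>0$.
\item[(R2)] For each $k\ge1$ there is $\tau_k$ such that $P(U_0\in I,U_k\in I)=\tau_k|I|+o(h)$ as $h\to0$, uniformly over intervals $I\subset J(p,h)$.
\end{enumerate}

\begin{lemma}\label{reg}
Almost every $p$ is regular, with $\tau_k=P(U_k=U_0\mid U_0=p)$. If $b>4$, every $p$ satisfying (A.3) is regular, with $\tau_k=0$.
\end{lemma}

\begin{proof}
Put $w=k^{-b/3}$ and define the measure
\[
\nu_k(B)=w^{-2}\iint_{B\times\mathbb R}H_k+P(U_0\in B,\ |U_k-U_0|\le2w).
\]
Its mass is at most $cw$, by Lemma \ref{pair}(ii). We have $\Delta_k(h)\le5wh+\nu_k(J(p,2h))$. For $h\ge w$ this follows from Lemma \ref{pair}(i). For $h<w$ it follows from $\Delta_k(h)\le4h^2+P(U_0,U_k\in J(p,h))$.

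Let $\gamma=(b-3)/6$. The measure $\sum_{k\ge K}\nu_k$ has mass at most $cK^{-2\gamma}$. Its Hardy--Littlewood maximal function is therefore finite almost everywhere, and exceeds $K^{-\gamma}$ on a set of measure at most $cK^{-\gamma}$. The Borel--Cantelli lemma along $K=2^j$ gives (R1) for almost every $p$.

The measures $P(U_0\in\cdot\,,\,0<|U_k-U_0|\le1/j)$ have densities that decrease to $0$ almost everywhere as $j\to\infty$. Condition (R2) holds at each point of this convergence that is a Lebesgue point of all these densities and of the density of $P(U_0\in\cdot\,,\,U_k=U_0)$.

Under (A.3), condition (R2) is immediate and $\Delta_k(h)\le ch^2$. If $k^{-b}\le h^4$, Lemma \ref{pair}(i) with $w=(k^{-b}/h)^{1/3}$ also gives $\Delta_k(h)\le ch^{2/3}k^{-b/3}$. So $\Delta_k(h)\le chk^{-b/4}$ for all $h$ and $k$, and (R1) follows when $b>4$.
\end{proof}

Fix a regular $p$. Until Theorem \ref{T1} is proved, constants may depend on $p$. Put $\theta=\gamma/(1+\gamma)$, $\sigma=\sigma_p$ and $\kappa=1+2\sum_k\tau_k$. By (R1) and (R2), $\sum_{k\ge K}\tau_k\le cK^{-\gamma}$, so $\kappa<\infty$. By Lemmas \ref{pair}(ii) and \ref{A3}, $\sigma<\infty$ and
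\begin{equation}\label{birk}
E|S_n(p)|^q\le cn^{q/2},\qquad q=\min(3,2b/3)>2 .
\end{equation}

Let $g$ be the indicator or the tent of an interval $I\subset J(p,h)$. A tent is an average of indicators of intervals, so $|\Cov(g(U_0),g(U_k))|\le\min(|I|,\Delta_k(h))$ in both cases. Splitting the sum at $k=(2h/|I|)^{1/(1+\gamma)}$ gives
\begin{equation}\label{hol}
\sum_{k\in\mathbb Z}|\Cov(g(U_0),g(U_k))|\le ch(|I|/h)^\theta .
\end{equation}

Write $g_0=\ind_{(-\infty,p]}$, $g_1=\ind_I$ and $g^{(w)}(u)=w^{-1}\int_0^wg(u+s)\,ds$. Both $g_0^{(w)}$ and $g_1^{(w)}$ are $w^{-1}$-Lipschitz. From \eqref{hol} and Minkowski's inequality, for any finite $A$,
\begin{equation}\label{smooth}
ES_A(g_0-g_0^{(w)})^2\le c|A|w,\qquad ES_A(g_1-g_1^{(w)})^2\le c|A|h(w/h)^\theta,
\end{equation}
where $w\le h$ is assumed in the second bound.

\begin{lemma}\label{var}
As $h\to0$, uniformly in $n\ge1/h$ and $I\subset J(p,h)$,
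\[
\Var S_n(I)=n\kappa|I|+o(nh),\qquad\Cov(S_n(p),S_n(I))=o(nh^{1/2}).
\]
\end{lemma}

\begin{proof}
For the first assertion, use (R2) for finitely many lags and (R1) for the rest.

For the second, write $\Gamma_n(g,g')=n^{-1}\Cov(S_n(g),S_n(g'))$ and $K=\lfloor h^{-9/10}\rfloor$. Let $T=\sum_{i=1}^K\ind_I(U_i)$. Then $ET^2\le cKh$ by \eqref{hol}, and $P(T>0)\le2Kh$. H\"older's inequality and \eqref{birk} give
\[
|\Gamma_K(g_0,g_1)|\le K^{-1}\|S_K(p)\|_q\|T\|_2P(T>0)^{1/2-1/q}=o(h^{1/2}).
\]

To pass from $K$ to $n$, fix $\delta\in(0,1)$ and let $\tilde g_0=g_0^{(\delta)}$, $\tilde g_1=g_1^{(\delta h)}$. By \eqref{smooth},
\[|\Gamma_j(g_0,g_1)-\Gamma_j(\tilde g_0,\tilde g_1)|\le c\delta^{\theta/2}h^{1/2}\quad\text{for every }j.\]
By Lemma \ref{A1}, $|\Cov(\tilde g_0(U_0),\tilde g_1(U_k))|\le c_\delta\min(h,h^{-1}|k|^{-3})$. Therefore
\[
|\Gamma_n(\tilde g_0,\tilde g_1)-\Gamma_K(\tilde g_0,\tilde g_1)|\le\frac{c_\delta}K\sum_{k\ge1}k\min(h,h^{-1}k^{-3})\le\frac{c_\delta h^{-1/3}}K=o(h^{1/2}).
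\]
Let $h\to0$ and then $\delta\to0$.
\end{proof}

Since $b>3$, we can fix $\eta\in(0,1/20)$ with $(1+b)(\frac14-\eta)\ge1+2\eta$. Then
\begin{equation}\label{eta}
N^{1+\eta}x^{-1-b}\le N^{-\eta}\qquad\text{for }x\ge N^{1/4-\eta}.
\end{equation}
In the next two lemmas $N$ is large and $N^{-1/2}\le h\le N^{-1/2}\log N$.

\begin{lemma}\label{clt}
There is $\delta_0>0$ with the following property. Let $n\le N$, $I\subset J(p,h)$ and $g=\alpha N^{-1/2}g_0+\beta(Nh)^{-1/2}g_1$, where $\alpha,\beta$ lie in a fixed bounded set. Then the L\'evy distance between the law of $S_n(g)$ and the centered normal law with the same variance is at most $N^{-\delta_0}$.
\end{lemma}

\begin{proof}
Let $\tilde g=g^{(w)}$ with $w=N^{-1/2-\eta}$. By \eqref{hol} and \eqref{smooth},
\begin{equation}\label{tilde}
ES_A(g)^2\le c\frac{|A|}N,\qquad ES_A(g-\tilde g)^2\le c\frac{|A|}NN^{-\theta\eta},\qquad\mathrm{Lip}(\tilde g)\le cN^{1/4+\eta}.
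\end{equation}
Divide $\{1,\dots,n\}$ into blocks of length $L=\lfloor N^{1-\eta}\rfloor$, separated by gaps of length $\lceil N^{1-2\eta}\rceil$. At most $cN^{1-\eta}$ indices lie outside the complete blocks. We modify $S_n(g)$ in four steps: discard these indices, replace $g$ by $\tilde g$, make the blocks independent, and replace $\tilde g$ by $g$. The result $S'$ is a sum of at most $N/L$ independent copies of $S_L(g)$.

By \eqref{tilde}, each step but the third has $L^2$ error at most $cN^{-\theta\eta/2}$. By Lemma \ref{A1}, the third changes the variance by at most
\[
cN^{1/2+2\eta}\,N\sum_{k>N^{1-2\eta}}k^{-3}\le cN^{-1/2+6\eta}\le cN^{-\eta}.
\]
Applied block by block, the same lemma shows that this step changes the characteristic function at $t$ by at most $ct^2N^{-\eta}$.

We next bound the Lyapunov sum of $S'$. Put $\eps=\eta(q-2)/(4q)$ and $x_0=(Lh)^{1/2}N^\eps\ge N^{1/4-\eta}$. By \eqref{hol}, $v_L(p,h)\le ch$. So Lemma \ref{tail} and \eqref{eta} give $P(|S_L(I)|>x)\le c(x_0/x)^{1+b}$ for $x\ge x_0$, whence $E|S_L(I)|^q\le cx_0^q$. Together with \eqref{birk}, this gives
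\[
(N/L)\,E|S_L(g)|^q\le c(L/N)^{q/2-1}N^{q\eps}\le cN^{-\eta(q-2)/4}.
\]

By Taylor expansion for each summand of $S'$, the characteristic functions of $S_n(g)$ and of the matching normal law thus differ by at most $c(|t|+|t|^3)N^{-\delta}$, for some $\delta>0$. Convolve both laws with $N(0,s^2)$, where $s=N^{-\delta/4}$. This moves each by at most $\sqrt s$ in L\'evy distance. By Fourier inversion, the convolved distribution functions differ by at most $cs^{-3}N^{-\delta}=cs$.
\end{proof}

\begin{lemma}\label{chain}
There is $\delta_1>0$ such that, if $N$ is a power of $2$ and $z\ge1$, then with probability at least $1-ce^{-z}-N^{-\delta_1}$,
\[
|S_A(I)|\le(Nh)^{1/2}\Big[c\sqrt z\,\Big(\frac{|A||I|}{Nh}\Big)^{\theta/4}+N^{-\delta_1}\Big]
\]
for all integer intervals $A\subset[1,N]$ and all $I=(s,t]\subset J(p,h)$.
\end{lemma}

\begin{proof}
Let $\zeta=\min(\eta,\delta_0/4)$ and $d=\lfloor\zeta\log_2N\rfloor$. Bisect $(0,N]$ and $(p-h,p+h]$ up to $d$ times. For $A$ of generation $i$ and $I$ of generation $j$, \eqref{hol} gives $\Var S_A(I)\le cNh2^{-\theta(i+j)}$. By Lemma \ref{clt}, the bound
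\[
(Nh)^{-1/2}|S_A(I)|\le c\,2^{-\theta(i+j)/2}(z+i+j)^{1/2}+N^{-\delta_0}
\]
fails with probability at most $2e^{-z-i-j}+2N^{-\delta_0}$. There are $2^{i+j}$ such pairs, so these probabilities add up to at most $ce^{-z}+8N^{-\delta_0/2}$. A rectangle with corners on the finest grid is a disjoint union of dyadic rectangles, at most four for each $(i,j)$. Summing the bounds proves the assertion for these rectangles.

For general $A$ and $I$, pass to the largest grid rectangle inside $A\times I$, which may be empty. The error is at most $4\Omega'+4\Omega''$. Here $\Omega'$ is the maximum of $\Omega_N(p',h2^{-d})$ over the midpoints $p'$ of the finest space intervals, and $\Omega''$ is the maximum of $2^d$ time translates of $\Omega_{N2^{-d}}(p,h)$. In both cases the quantity $nv_n$ of Lemma \ref{tail} is at most $cNhN^{-\theta\zeta}$, by \eqref{hol}. Apply that lemma with $\eps=\theta\zeta/4$ and $x=(Nh)^{1/2}N^{-\eps}$, treating alternate midpoints separately. By \eqref{eta}, $P(\max(\Omega',\Omega'')>x)\le cN^{-\eta}$.
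\end{proof}

\noindent\textbf{Proof of Theorem \ref{T1}.}
By Lemma \ref{reg}, it suffices to consider a regular $p$. Take $\lambda_n=1$ when proving \eqref{weak}, and $\lambda_n=2\log\log n$ when proving \eqref{lil}. Put
\[
a_n=\Big(\frac{\lambda_n}n\Big)^{1/2},\qquad V_n=-\frac{S_n(p)}{na_n},\qquad G_n(t)=\frac{D_n(p+ta_n)}{na_n^{3/2}} .
\]

\emph{Step 1: linearisation.} Fix $T\ge2$ and $M\ge1$. Lemma \ref{chain}, with $N/2<n\le N$, $h=2Ta_N$ and $z=M\lambda_N$, gives
\begin{equation}\label{equi}
|G_n(t)-G_n(s)|\le c_T\sqrt M\,|t-s|^{\theta/4}+o(1)\quad\text{uniformly in }s,t\in[-T,T].
\end{equation}
For $\lambda_n=1$ this holds with probability at least $1-ce^{-M}-o(1)$. For $\lambda_n=2\log\log n$ and $M=1$ it holds a.s.\ for all large $n$, by the Borel--Cantelli lemma.

Since $G_n(0)=0$, \eqref{equi} also bounds $G_n$. If \eqref{equi} holds and $|V_n|\le T-1$, then \eqref{inv} applies with $h=Ta_n$ for large $n$. It gives $(u_n-p)/a_n-V_n=R_n(p)/a_n=O(a_n^{1/2})$, and then
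\begin{equation}\label{lin}
a_n^{-3/2}R_n(p)=-G_n(V_n)+o(1).
\end{equation}

For fixed $t\ne0$ and $\alpha^2+\beta^2=1$, let
\[
Y_n=\alpha V_n/\sigma+\beta G_n(t)/(\kappa|t|)^{1/2}.
\]
The variable $\lambda_n^{1/2}Y_n$ has the form treated in Lemma \ref{clt}, with $N=n$ and $h=\max(1,|t|)a_n$. By Lemma \ref{var}, its variance tends to $1$.

\emph{Step 2: proof of \eqref{weak}.} With $\lambda_n=1$ we obtain $(V_n,G_n(t))\xrightarrow{d}(\sigma Z_1,(\kappa|t|)^{1/2}Z_2)$ for each $t$. Round $V_n$ to a finite grid of $[-T,T]$ in \eqref{lin}, and control the error by \eqref{equi}. Let $n\to\infty$, then let the mesh tend to $0$, then $M\to\infty$ and $T\to\infty$. This gives \eqref{weak}.

\emph{Step 3: for $\lambda_n=2\log\log n$, $\limsup Y_n=1$ a.s.} By Lemma \ref{clt}, $P(|Y_n|>1+\eps)\le(\log n)^{-1-\eps}$ for large $n$. Hence $\limsup|Y_{n_i}|\le1$ along $n_i=\lfloor(1+\delta)^i\rfloor$, and in particular $\limsup|V_{n_i}|\le\sigma$.

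Let $n_i\le n\le n_{i+1}$. By Lemmas \ref{A2} and \ref{clt} and the Borel--Cantelli lemma, $|S_n(p)-S_{n_i}(p)|\le c(\delta n_i\lambda_{n_i})^{1/2}$ for large $i$. The difference $D_n(p+ta_n)-D_{n_i}(p+ta_{n_i})$ consists of two terms $\pm S_A(I)$, each with $|A||I|\le c\delta n_ia_{n_i}$, which Lemma \ref{chain} controls. The normalising factors change by $1+O(\delta)$. So $|Y_n-Y_{n_i}|\le c\delta^{\theta/4}$ for large $i$. Letting $\delta\to0$ gives $\limsup|Y_n|\le1$.

For the lower bound, fix $\eps\in(0,1/2)$ and a power $B$ of $2$ with $(1-\eps)^2<1-2/B$. Now let $n_i=B^i$. Define $Y'_i$ by keeping in $Y_{n_i}$ only the summands with index in $(2n_{i-1},n_i]$. Lemma \ref{chain} and the upper bound for $|V_n|$ give $\limsup|Y_{n_i}-Y'_i|\le cB^{-\theta/4}$.

Define $Y''_i$ by smoothing the summands of $Y'_i$ as in \eqref{tilde}, with $N=n_i$. Then $E(Y'_i-Y''_i)^2\le cn_i^{-\theta\eta}$, so $Y'_i-Y''_i\to0$ a.s. The variance of $\lambda_{n_i}^{1/2}Y'_i$ tends to $1-2/B$. Lemma \ref{clt} therefore gives $P(Y''_i>1-\eps)\ge1/i$ for large $i$.

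Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $0$ below $1-2\eps$ and to $1$ above $1-\eps$. Put $\chi_i=\chi(Y''_i)$. Then $\sum E\chi_i=\infty$, while Lemma \ref{A1} gives
\[
\sum_{j<i}|\Cov(\chi_i,\chi_j)|\le c_\eps\, n_i^{1/2+2\eta}\sum_{k>n_{i-1}}k^{1-b}\le c_{\eps,B}\,n_i^{-1/2+2\eta}.
\]
So $\Var\sum_{i\le k}\chi_i\le E\sum_{i\le k}\chi_i+O(1)$, and $\sum\chi_i=\infty$ a.s.\ by Chebyshev's inequality. Thus $\limsup Y_n\ge1-2\eps-cB^{-\theta/4}$. Let $B\to\infty$ and $\eps\to0$.

\emph{Step 4: proof of \eqref{lil}.} As in \cite{fin}, apply Step 3 to a countable dense set of directions $(\alpha,\beta)$. Almost surely $(V_n,G_n(t))$ is bounded, its cluster points $(v,y)$ satisfy
\[
y^2\le\kappa|t|(1-v^2/\sigma^2),
\]
and every point with equality is a cluster point. This holds simultaneously for a countable dense set of $t$ containing $\sigma/\sqrt3$. By \eqref{equi} with $T=\sigma+2$,
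\[
\limsup G_n(V_n)^2\le\max_{|v|\le\sigma}\kappa|v|(1-v^2/\sigma^2)=2\cdot3^{-3/2}\kappa\sigma .
\]
The cluster points with $v=t=\sigma/\sqrt3$ show that this value is approached with both signs of $G_n(V_n)$. Since $a_n^{3/2}=2^{3/4}(n^{-1}\log\log n)^{3/4}$, \eqref{lil} follows from \eqref{lin}.\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{T2}.}
Write $\rho=\rho_b$ and fix $0<\eps<\rho-1/2$. Let $N$ run through the powers of $2$, and put $h=N^{-1/2+\eps}$ and $x=N^{1-\rho+2\eps}$. Let
\[c_k(p)=\sup_{W\subset J(p,2h)}\Cov(\varphi_W(U_0),\varphi_W(U_k))^+.\]
Then $c_0(p)\le4h$. We claim that, for $k\ge1$,
\begin{equation}\label{avg}
\int_0^1c_k(p)\,dp\le c\min(hk^{-b/3},\,h^{1/2}k^{-b/2}).
\end{equation}

If $k\le h^{-3/b}$, the first term is the smaller. We have $c_k(p)\le P(U_0,U_k\in J(p,2h))$, so the integral is at most $4hP(|U_0-U_k|\le4h)$. Lemma \ref{pair}(ii) gives the claim.

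If $k>h^{-3/b}$, put $\mu=\mu_k(J(p,6h))$ and $w=\min(\mu^{1/4},4h)$. If $\mu=0$, then $c_k(p)=0$. Otherwise, for $|W|\ge w$ the covariance is at most $4\mu/w^2$ by Lemma \ref{A1}. For $|W|<w$, enclose $W$ in a subinterval of $J(p,2h)$ of length $w$; by \eqref{box}, the covariance is at most $4w^2+\mu/w^2$. Thus $c_k(p)\le c(\mu^{1/2}+\mu/h^2)$. As $\int\mu\,dp\le chk^{-b}$, the Cauchy--Schwarz inequality gives \eqref{avg}.

The sum of \eqref{avg} over $k<N$ is at most $ch^{2-3/b}\log N$ if $b\ge2$, and at most $ch^{1/2}N^{1-b/2}$ if $b<2$. In both cases
\[
\int_0^1v_N(p,h)\,dp\le cN^{1-2\rho+2\eps}.
\]
So the set $B_N=\{p\in(0,1):Nv_N(p,h)>x^2N^{-\eps}\}$ has measure at most $cN^{-\eps}$. Apply Lemma \ref{tail} to the points of $s+4h\mathbb Z$ in $(0,1)\setminus B_N$, and integrate over $s\in[0,4h)$. We get
\[
\int_{(0,1)\setminus B_N}P(\Omega_N(p,h)>x)\,dp\le chN^{4-b+\eps}x^{-4}\le cN^{-6\eps},
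\]
because $\rho\le(2b+1)/8$ for all $b\in[3/2,3]$. Both bounds are summable in $N$. Hence, for almost every $p$, almost surely $\Omega_N(p,h)\le x$ for all large $N$.

By Lemma \ref{pair}(iii), $\int\sigma_p^2\,dp<\infty$. When $\sigma_p<\infty$, Lemma \ref{A4} and the Borel--Cantelli lemma give $\max_{n\le N}|S_n(p)|\le N^{1/2+\eps/2}$ for all large $N$. Since $x=o(Nh)$, \eqref{inv} applies for $N/2<n\le N$ and gives
\[|u_n-p|\le h,\qquad |R_n(p)|\le2N^{-\rho+2\eps}.\]
Letting $\eps\to0$ along a sequence proves the rate. Asymptotic normality follows from Lemma \ref{A2}, applied to $S_n(p)$.\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{T3}.}
The examples are sampled from a dyadic multiplicative cascade whose weights change slowly in time.

\emph{Construction.} A cell of depth $j$ is an interval $(l2^{-j},(l+1)2^{-j}]\subset(0,1]$. Choose depths $3\le j_1<j_2<\cdots$, with gaps at least $2$ and growing as fast as required below. Put $w_m=2^{-j_m}$. Declare $d_m$ cells of depth $j_m$ active, and choose $e_m\in[1/m,1]$ and integers $K_m$ with $K_{m+1}\ge2K_m$.

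Each active cell $C$ of depth $j_m$ carries a stationary Markov chain $(\omega_i^C)$ on $\{-1,1\}$. At each time the chain is refreshed with probability $1/K_m$, that is, replaced by a new fair sign. Let the variables $Y_{i,j}$ be uniform on $[-1,1]$. All these chains and variables are independent.

At time $i$, descend through the cells, starting from $(0,1]$. From an inactive cell of depth $j$, go to its right half if $Y_{i,j}>0$. From an active cell $C$ of depth $j_m$, go right if $Y_{i,j_m}+e_m\omega^C_i>0$. Otherwise go left. Let $U_i$ be the limit point.

The sequence is stationary. At a fixed time the steps are fair and independent, so $U_i$ is uniform. Each chain is associated, since $\omega^C_{i+1}$ can be written as a nondecreasing function of $\omega_i^C$ and an independent uniform variable. Raising some $Y_{i,j}$ or $\omega_i^C$ either leaves the path unchanged, or turns its first changed step from left to right. Hence $(U_i)$ is associated.

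\emph{Covariances.} Let $P_i(C)$ be the probability of visiting $C$ at time $i$, given the chains. For bounded $g$, let $2\hat g(C)$ be the mean of $g$ on the right half of $C$ minus its mean on the left half. Given the chains, the $U_i$ are independent, and $g(U_i)$ has conditional mean
\[\int_0^1g+\sum_m\sum_Ce_m\omega_i^CP_i(C)\hat g(C),\]
where $C$ runs over the active cells of depth $j_m$. Terms for distinct cells are orthogonal, also at different times. Moreover $0\le E\omega_0^C\omega_k^C\le e^{-k/K_m}$ and
\begin{equation}\label{visit}
EP_0(C)P_k(C)\le w_m^2\prod_{l<m}(1+e^{-k/K_l}).
\end{equation}
Therefore, for $k\ge1$,
\begin{equation}\label{casc}
\Cov(g(U_0),g(U_k))\le\sum_mw_m^2e^{-k/K_m}\prod_{l<m}(1+e^{-k/K_l})\sum_C\hat g(C)^2 .
\end{equation}
For $g(u)=u$ we have $\hat g(C)=w_m/4$. It follows that (A.2) holds whenever $b>1$ and
\begin{equation}\label{cond}
d_mw_m^4\le cK_m^{-b}.
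\end{equation}
Indeed, let $m_0$ be the first index with $K_m\ge k$. For $m<m_0$ the product in \eqref{casc} is bounded, and $\sum_mK_m^{-b}e^{-k/K_m}\le ck^{-b}$. For $m\ge m_0$ the product is at most $c2^{m-m_0}$, while $K_m^{-b}\le2^{-b(m-m_0)}k^{-b}$.

\emph{A lower bound.} Suppose that $p\in(\frac14,\frac34)$ lies in the middle half of an active cell $C$ of depth $j_m$. Let $n=w_m^{-2}/16$. We show that, for large $m$,
\begin{equation}\label{low}
P\Big(|R_n(p)|\ge\frac{e_mw_m}{50(1+n/K_m)^{1/2}}\Big)\ge\frac1{32}.
\end{equation}

Let $\nu$ be the number of visits to $C$ at times $1,\dots,n$. Then $E\nu=nw_m=\sqrt n/4$, and $\Var\nu\le nw_m+2^{m+1}K_{m-1}nw_m^2$ by \eqref{visit}. So $\nu/E\nu\to1$ in probability if the depths grow fast enough. Call a visit \emph{marked} if $|Y_{i,j_m}|<e_m$ and the step from depth $j_m+1$ goes left when $p$ is in the left half of $C$, and right otherwise. At a marked visit, $U_i\le p$ exactly when $\omega_i^C=-1$. Visits are marked independently with probability $e_m/2$. So at least $nw_me_m/4$ are marked, with probability tending to $1$.

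Next condition on the times and values of the observations in $(\frac14,\frac34]$. The number of observations in $(0,\frac14]$ is then binomial with parameters $n'$ and $\frac12$, where $n'\ge n/3$ with probability tending to $1$. The event $u_n\in C$ confines this number to $\nu$ values, each of probability at most $(n')^{-1/2}$. Hence $P(u_n\in C)\le\sqrt3/4+o(1)$.

The refresh times of $\omega^C$ divide $\{1,\dots,n\}$ into runs. By Markov's inequality, there are at most $8(1+n/K_m)$ runs with probability at least $7/8$. So, with probability at least $1/3$, this bound holds, at least $nw_me_m/4$ visits are marked, and $u_n\notin C$.

Condition on everything except the independent signs $\epsilon_s$ of the runs. These signs only move observations inside $C$. So the event just described is determined, and on it $u_n$ is determined too. On this event,
\[
nR_n(p)=\text{constant}-\frac12\sum_sy_s\epsilon_s,
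\]
where $y_s$ is at least the number of marked visits in run $s$. By the Cauchy--Schwarz inequality, $\sum y_s^2\ge(nw_me_m/4)^2/(8(1+n/K_m))$. By the Paley--Zygmund inequality and symmetry, each of the events $\pm\sum y_s\epsilon_s\ge\frac12(\sum y_s^2)^{1/2}$ has probability at least $3/32$. This proves \eqref{low}.

\emph{Part (i) for $b=3/2$ or $b\ge2$, and part (ii).} Activate all cells of depth $j_m$. Take $e_m=1$ and $K_m=\lceil Aw_m^{-3/b}\rceil$, with $A\ge1$, so that \eqref{cond} holds. Almost every $p$ lies in the middle half of its cell of depth $j_m$ for infinitely many $m$. The threshold in \eqref{low} is at least $cn^{-1+3/(4b)}=cn^{-\rho_b}$. The reverse Fatou lemma gives (i).

For $b=3$ the threshold is eventually at least $c_1\sqrt A\,n^{-3/4}$, with $c_1$ absolute. Infinitely many depths are inactive, so there are no ties and $\kappa_p=1$. For $g=\ind_{(0,p]}$ only the cells containing $p$ contribute to \eqref{casc}. Thus $\sigma_p^2\le\frac14+\sum_m2^{m+1}w_m^2K_m\le1$ if the depths are large enough. Choose $A$ so that $P(|Z_1|^{1/2}|Z_2|\ge c_1\sqrt A)<1/32$. Then \eqref{low} contradicts \eqref{weak}.

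\emph{Part (i) for $3/2<b<2$.} Now take $e_m=1$ and $n=K_m=\lceil w_m^{-1/\rho_b}\rceil$. Activate every $\lceil n^{-1/2}/w_m\rceil$th cell of depth $j_m$. Then $d_mw_m^4\le cn^{1/2-4\rho_b}=cK_m^{-b}$. Fix $p$ with $\sigma_p<\infty$; almost every $p$ qualifies, by Lemma \ref{pair}(iii). For large $m$ there is an active cell $C\subset(p,p+3n^{-1/2})$ of depth $j_m$.

Put $L_j=2p-E_j(p)$, so that $R_j(p)=u_j-L_j$. By Lemma \ref{A2}, the probability of $\{L_n<p,\ L_{2n}>p+3n^{-1/2}\}$ has a positive limit. This event is independent of $\omega^C$. With probability tending to $e^{-2}$, that chain is not refreshed up to time $2n$, and then one half of $C$ contains none of $U_1,\dots,U_{2n}$.

Suppose that both events occur. Since $|L_{j+1}-L_j|\le1/n$ for $j\ge n$, some $L_j$ with $n\le j\le2n$ is within $1/n$ of the centre of the empty half. As $u_j$ is an observation,
\[|R_j(p)|\ge w_m/4-1/n\ge cj^{-\rho_b}.\]
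The reverse Fatou lemma again gives (i).

\emph{Part (iii).} The point $p=1/3$ lies in the middle half of every cell containing it. At depth $j_m$ activate only that cell, and take $e_m=1/m$ and $K_m=\lceil w_m^{-4/b}\rceil$. Then \eqref{cond} holds. For cells $C,C'$ of equal depth and $k\ge1$, only common ancestors correlate the two paths, so
\[P(U_0\in C,\ U_k\in C')\le|C||C'|\prod_m(1+m^{-2}).\]
This bounds the bivariate densities. The threshold in \eqref{low} is at least $cn^{-1+1/b}/\log n$. Since $b<4$, both \eqref{weak} and \eqref{lil} fail.\qed

\appendix
\section{Appendix}

The following known results were used above.

\begin{lemma}[Newman \cite{new}; see {\cite[Theorem 1.5.3]{bsh}}]\label{A1}
Let $(X_i)$ be associated and square integrable, and let $A,B$ be finite sets. If $g$ and $g'$ are Lipschitz in each argument, with constants $L$ and $L'$, then
\[
|\Cov(g(X_i,i\in A),\,g'(X_j,j\in B))|\le LL'\sum_{i\in A}\sum_{j\in B}\Cov(X_i,X_j).
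\]
\end{lemma}

In the remaining lemmas $(X_i)$ is strictly stationary, centered and square integrable, with partial sums $T_n$.

\begin{lemma}[Newman and Wright \cite{nw}]\label{A2}
If $(X_i)$ is associated and $s_n^2=ET_n^2$, then for $\lambda>0$
\[P\Big(\max_{j\le n}|T_j|\ge\lambda s_n\Big)\le2P\big(|T_n|\ge(\lambda-\sqrt2)s_n\big).\]
If also $0<\sigma^2=\sum_k\Cov(X_0,X_k)<\infty$, then $T_{\lfloor nt\rfloor}/(\sigma\sqrt n)$ converges weakly to standard Brownian motion.
\end{lemma}

\begin{lemma}[Birkel {\cite[Theorem 2]{bir}}]\label{A3}
If $(X_i)$ is associated and bounded, $q>2$ and $\sum_{k\ge n}\Cov(X_0,X_k)=O(n^{-(q-2)/2})$, then $E|T_n|^q=O(n^{q/2})$.
\end{lemma}

\begin{lemma}[Rademacher--Menshov; see \cite{ser}]\label{A4}
If $ET_j^2\le vj$ for all $j\le n$, then $E\max_{j\le n}T_j^2\le vn(\log_22n)^2$.
\end{lemma}

\end{document}
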